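\documentclass[12pt]{amsart}
\usepackage[a4paper, margin = 2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HK}{\mathbb{H}_X}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A sharp threshold for absolute continuity]{The optimal measure in Gaussian non-crossing and higher-order obstacle problems: a sharp threshold for absolute continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

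\begin{abstract}
The second term in the large-drift expansion of a Gaussian boundary non-crossing probability is the integral of the boundary against a measure $\mu$ which solves an obstacle problem
$$
K*\mu\ge f,\qquad K*\mu=f\quad \mu\text{-a.e.}
$$
We study this problem in an open subset of $\R^d$, for $f\in C^4$ and for kernels that behave near the origin, with four derivatives, like $-|x|^\beta/\beta$, where $2-d<\beta<\min(2,4-d)$. The underlying operator is $(-\Delta)^s$ with $s=(\beta+d)/2\in(1,2)$, which has no maximum principle. For $s\le 3/2$ we prove that, in this open set, $\mu$ has a density and its support is the closure of an open set. The density is locally in weak $L^{1/(2s-2)}$. Neither the threshold nor the exponent can be improved, even for $f\in C^\infty$. The results are applied to fractional Gaussian fields and to compactly supported local minimizers of interaction energies.
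\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a continuous centered Gaussian process on a compact set $\T\subset\R^d$, with covariance $R$ and reproducing kernel Hilbert space $\HK$, and put
$$
P_{f,u}:=\pr\big(\forall t\in\T\ \ X_t+f(t)\le u(t)\big).
$$
Hashorva, Mishura and Shevchenko \cite{HMS} showed, for $f\in\HK$ and under non-degeneracy assumptions, that
\begin{equation}\label{eq:HMS}
\log P_{yf,u}=-\frac{y^2}{2}\norm{\tilde f}_{\HK}^2+y\int_\T u\,d\tilde\gamma+o(y),\qquad y\to+\infty .
\end{equation}
Here $\tilde f$ is the majorant of $f$ of least norm, and the finite non-negative measure $\tilde\gamma$ is determined by
\begin{equation}\label{eq:KKT}
\tilde f=\int_\T R(\cdot,t)\,\tilde\gamma(dt)\ge f,\qquad \tilde f=f\quad\tilde\gamma\text{-a.e.}
\end{equation}
Thus $\tilde\gamma$ tells which parts of the boundary matter. For the Wiener process it is minus the second derivative of a concave majorant. For fractional Brownian motion it is known in special cases \cite{HMSe,HN}, and \cite{HMS} points out the difficulty of identifying it in general. When $f\equiv1$, the same measure governs high minima of $X$, see \cite{AMS,DHN,HN,WCS}.

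The question addressed here is what kind of measure $\tilde\gamma$ is when the drift is smooth. Must it have a density, or can it live on a surface or on a Cantor set? For fractional fields with Hurst index $H$, \eqref{eq:KKT} is, up to smooth terms and a constant factor, the obstacle problem
\begin{equation}\label{eq:obst}
w:=K*\mu-f\ge0,\qquad w=0\quad\mu\text{-a.e.}
\end{equation}
with $\beta=2H$ in the kernel
$$
K_\beta(x)=-|x|^\beta/\beta,\qquad K_0(x)=-\log|x| .
$$
For $2-d<\beta<2$ this kernel is a multiple of a fundamental solution of $(-\Delta)^s$, $s=(\beta+d)/2$. Problem \eqref{eq:obst} also describes Riesz equilibrium measures in an external field and minimizers of attractive-repulsive energies, so we allow $\beta\le0$ as well.

For $s\le1$ there is a maximum principle and a well-developed regularity theory, see \cite{CSS,Sil}. Carrillo, Delgadino and Mellet \cite{CDM} used it to prove that local minimizers of the corresponding energies have bounded densities. For $s>1$ much less is known. Danielli, Haj Ali and Petrosyan \cite{DHP} proved that solutions are $C^{1,1}$ when $1<s<2$, extending the work of Schild \cite{Sch1,Sch2} on thin obstacles for plates ($s=3/2$); for $s=2$ see \cite{CF}. Balagu\'e, Carrillo, Laurent and Raoul \cite{BCLR} showed that the support of a local minimizer has Hausdorff dimension at least $2-\beta$, and saw only integer dimensions in their simulations. Radial and explicit solutions are studied in \cite{CS,CMSVW,FM}, and \cite{CS} exhibits fractal behavior for other kernels. To our knowledge, absolute continuity for a general smooth obstacle has not been established for any $s\in(1,2)$ in dimension $d\ge2$.

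We determine exactly when it holds. Let $2-d<\beta<\min(2,4-d)$, let $K$ behave like $K_\beta$ in the sense of assumption (K) below, and let \eqref{eq:obst} hold in an open set $D$ with $f\in C^4(D)$. Theorem~\ref{thm:main} states that if
$$
\beta\le3-d,\qquad\text{that is,}\qquad s\le 3/2,
$$
then $\mu$ does not charge the boundary of the contact set $\set{w=0}$ in $D$. In the interior of that set it has a continuous density, which belongs locally in $D$ to weak $L^{1/(2s-2)}$. No symmetry, convexity or non-degeneracy of $f$ is required. By Theorem~\ref{thm:sharp}, the threshold and the exponent are sharp. That theorem also shows that $C^{1,1}$ cannot be improved to $C^2$ when $d\ge3$, or when $d=2$ and $s\le3/2$.

For $3/2<s<2$ our result is partial. We confine the codimension of the singular part of $\mu$ to the interval $[4-2s,2s-2]$, but do not prove that it equals $1$. Smoothness of the free boundary is not addressed in either range.

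The proof rests on a substitute for the missing maximum principle. Outside the contact set $\Delta^2w$ is bounded from above, and this forces
$$
\Delta\sqrt w\ge-C
$$
across the contact set. So $\Delta\sqrt w$ is a locally finite measure. At free boundary points the mass that $\mu$ gives to a ball is bounded by a \emph{quadratic} expression in this measure, while the differentiation theorem bounds this measure \emph{linearly} by $\mu$ at $\mu$-almost every point. For $s\le 3/2$ the two bounds are incompatible.

Section~\ref{sec:main} contains the bounds just described, the structure theorem and the examples. In Section~\ref{sec:appl} we return to \eqref{eq:HMS} and then treat interaction energies. Two auxiliary estimates are proved in Appendix~\ref{sec:aux}.

\section{Main results}\label{sec:main}

We write $B_r(x)$ for open balls, $B_r=B_r(0)$, $|E|$ for Lebesgue measure and $\mathcal H^\theta$ for Hausdorff measure. Unless stated otherwise,
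$$
2-d<\beta<\min(2,4-d),\qquad \kappa:=\beta+d-3=2s-3\in(-1,1).
$$
The assumptions on the kernel and on the measure are as follows.
\begin{itemize}
\item[(K)] $K\colon\R^d\to(-\infty,+\infty]$ is even, continuous in the extended sense, and $C^4$ outside the origin. There are $c,C,r_0>0$ such that for $0<|x|\le r_0$ and $1\le j\le 4$
$$
|D^jK(x)|\le C|x|^{\beta-j},\quad -\Delta K(x)\ge c|x|^{\beta-2},\quad -\Delta^2K(x)\ge c|x|^{\beta-4}.
$$
\item[(O)] $D\subset\R^d$ is open, $f\in C^4(D)$, and $\mu$ is a finite non-negative measure on $\R^d$ with compact support. The function $w=K*\mu-f$ satisfies $w\ge0$ Lebesgue-a.e.\ in $D$ and $w\le0$ $\mu$-a.e.\ in $D$.
\end{itemize}

\begin{remark}\label{rem:K}
The kernel $K_\beta$ satisfies (K), because
$$
-\Delta K_\beta=(1+\kappa)|x|^{\beta-2},\qquad -\Delta^2K_\beta=(1-\kappa^2)(2-\beta)|x|^{\beta-4}.
$$
So does $aK_\beta+\widetilde K$, if $a>0$ and $\widetilde K\in C^4(\R^d\setminus\set0)$ is even with $D^j\widetilde K=o(|x|^{\beta-j})$ as $x\to0$, $1\le j\le4$.
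\end{remark}

Denote
$$
\Omega=\set{x\in D:w(x)>0},\qquad\Lambda=\set{x\in D:w(x)=0},\qquad\Gamma=D\cap\partial\Omega,
$$
and let $\Lambda^\circ$ be the interior of $\Lambda$. The positive constants $c,C$ may change from line to line. They may depend on $K,\mu,f$ and on the compact subset of $D$ under consideration.

\subsection{Bounds near the contact set}

The first lemma adapts a known argument \cite{BCLR,CF,DHP} to our assumptions.

\begin{lemma}\label{lem:C11}
Assume {\rm(K)} and {\rm(O)}. Then $w\in C^{1,1}_{\rm loc}(D)$, $w\ge0$ in $D$, and $D\cap\supp\mu\subset\Lambda$. For every $x\in D$,
\begin{equation}\label{eq:frostman}
\mu(B_r(x))=o(r^{d-1-\kappa}),\qquad r\to0 .
\end{equation}
Moreover, $w\in C^4(\Omega)$ and, for $x\in\Omega$ in a compact subset of $D$,
\begin{equation}\label{eq:bilap}
\Delta^2w(x)\le C-c\int|x-z|^{\beta-4}\mu(dz).
\end{equation}
\end{lemma}

\begin{proof}
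Since $\beta>2-d$, the bounds in (K) give $K\in W^{2,1}_{\rm loc}(\R^d)$. Put $V=|\cdot|^{\beta-2}*\mu$. Locally in $D$,
\begin{equation}\label{eq:V}
\Delta w\le C-cV,\qquad|D^2w|\le C(1+V)\qquad\text{a.e.}
\end{equation}
Locally, $K$ is the sum of a superharmonic function and a quadratic polynomial, and hence so is $w$. In particular, $w$ is lower semicontinuous and equals everywhere the limit of its means over small balls. Therefore (O) gives $w\ge0$ in $D$ and $w=0$ on $D\cap\supp\mu$.

Let $x\in D\cap\supp\mu$, and let $\omega_r$ be the Green function of $B_r$ with pole at $0$, normalized to have integral one. By the Poisson--Jensen formula, the mean of $w$ over $\partial B_r(x)$ equals $\frac{r^2}{2d}(\omega_r*\Delta w)(x)$. This mean is non-negative, so $(\omega_r*V)(x)\le C$. As $V$ is lower semicontinuous, $V(x)\le C$.

For a general $x$, let $x'$ be a nearest point of $\supp\mu$. Then $|x'-z|\le2|x-z|$ for $z\in\supp\mu$, so $V(x)\le2^{2-\beta}V(x')$. Away from $\supp\mu$ the function $V$ is trivially bounded. Thus $V$ is locally bounded in $D$, and \eqref{eq:V} gives $w\in C^{1,1}_{\rm loc}(D)$. Since $2-\beta=d-1-\kappa$, \eqref{eq:frostman} follows from
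$$
r^{\beta-2}\mu(B_r(x))\le\int_{B_r(x)}|x-z|^{\beta-2}\mu(dz)\to0 .
$$
Finally, $\Omega$ is open and disjoint from $\supp\mu$, so we may differentiate under the integral there. This gives \eqref{eq:bilap}.
\end{proof}

In particular, $\Lambda$ is the disjoint union of $\Lambda^\circ$ and $\Gamma$. The next statement is the main step.

\begin{proposition}\label{prop:sqrt}
Let $w\in C^{1,1}(\overline B_3)$ satisfy $0\le w\le1$ and $|D^2w|\le1$. Suppose that $w$ is $C^4$ with $\Delta^2w\le1$ in $\set{w>0}$. Then $\rho=\sqrt w$ is $1$-Lipschitz in $B_2$, and $\Delta\rho\ge-C_d$ in $B_1$ in the sense of distributions, where $C_d$ depends only on $d$.
\end{proposition}

\begin{remark}
Pointwise inequalities between $\Delta w$ and $|\nabla w|^2/w$ are known for positive entire solutions of fourth-order equations \cite{FWX,NNP}, and are proved there by the maximum principle as well. Here the estimate has to be local and has to hold across a zero set about which nothing is known. The weight $(\rho/(\rho+\eps))^k$ below serves this purpose.
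\end{remark}

\begin{proof}
For $x\in\overline B_2$ and $0\le t\le1$, Taylor's formula gives $0\le w(x)-t|\nabla w(x)|+t^2/2$. Taking $t=\rho(x)$, we get
\begin{equation}\label{eq:glaeser}
|\nabla w|\le\tfrac32\sqrt w .
\end{equation}
Hence $|\nabla\rho|\le1$ in $G:=B_2\cap\set{w>0}$, which implies the Lipschitz bound.

Put $n=-\Delta\rho$ in $\set{w>0}$. The function $\rho n=|\nabla\rho|^2-\frac12\Delta w$ is bounded in $G$. Applying $\Delta$ to this identity, and using $|D^2\rho|^2\ge n^2/d$ for the Hilbert--Schmidt norm, we obtain
\begin{equation}\label{eq:n}
\rho\Delta n+4\nabla\rho\cdot\nabla n=n^2+2|D^2\rho|^2-\tfrac12\Delta^2w\ge\Big(1+\frac2d\Big)n^2-\frac12 .
\end{equation}
Let $k=1+1/d\in(1,2]$, $\eta=1-|x|^2/4$ and $\eps>0$. Define
$$
F=\eta^2\Big(\frac{\rho}{\rho+\eps}\Big)^kn\quad\text{in }G,\qquad F=0\quad\text{in }\overline B_2\setminus G .
$$
Since $|F|\le C\eps^{-k}\eta^2\rho^{k-1}$, this function is continuous on $\overline B_2$. Suppose that its maximum is positive. Then it is attained in $G$, at a point where $n>0$.

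Write $F=ne^\Phi$ with $\Phi=\psi(\rho)+\zeta$, $\psi(t)=k\log\frac t{t+\eps}$ and $\zeta=2\log\eta$. At the maximum point,
$$
\nabla n=-n\nabla\Phi,\qquad\Delta n\le n\big(|\nabla\Phi|^2-\Delta\Phi\big).
$$
So the left-hand side of \eqref{eq:n}, divided by $n$, does not exceed
\begin{align*}
\rho|\nabla\Phi|^2-\rho\Delta\Phi-4\nabla\rho\cdot\nabla\Phi
={}&\rho\psi'n+\big(\rho\psi'^2-\rho\psi''-4\psi'\big)|\nabla\rho|^2\\
&+(2\rho\psi'-4)\nabla\rho\cdot\nabla\zeta+\rho\big(|\nabla\zeta|^2-\Delta\zeta\big).
\end{align*}
We have
$$
0<\rho\psi'=\frac{k\eps}{\rho+\eps}\le k\le2,\qquad-\rho\psi''=\Big(1+\frac\rho{\rho+\eps}\Big)\psi'\le2\psi' .
$$
Hence the first term is at most $kn$ and the second is non-positive. The last two are at most $C\eta^{-2}$, with $C$ depending only on $d$. Now \eqref{eq:n} gives
$$
\frac{n^2}d\le\frac12+\frac{Cn}{\eta^2},
$$
so $\eta^2n\le C$ at the maximum point. Therefore $F\le C$ on $\overline B_2$, uniformly in $\eps$. Letting $\eps\to0$, we get $\Delta\rho\ge-C_d$ in $G\cap B_1$.

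The continuous function $\rho+C_d|x|^2/(2d)$ thus satisfies the sub-mean value inequality on small spheres around each point of $G\cap B_1$. It does so around the other points of $B_1$ too, because there $\rho$ vanishes, while $\rho\ge0$ everywhere. Hence it is subharmonic in $B_1$.
\end{proof}

From now on we fix $x_0\in D$ and $b\in(0,r_0]$ such that $\overline B_{15b}(x_0)\subset D$, and write $B=B_b(x_0)$.

\begin{proposition}\label{prop:key}
Assume {\rm(K)} and {\rm(O)}. There is a finite non-negative measure $\nu$ such that
\begin{equation}\label{eq:nu}
|B_t|\le\nu(B_t(x))\le Ct^{d-1},\qquad x\in B,\quad0<t\le2b,
\end{equation}
and such that, whenever $x\in B\cap\Lambda$ and $2\dist(x,\Omega)<r\le b$,
\begin{equation}\label{eq:key}
\mu(B_r(x))\le Cr^{d-3-\kappa}\bigg(\int_0^{2r}\frac{\nu(B_t(x))}{t^{d-1}}\,dt\bigg)^2 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:C11}, Proposition~\ref{prop:sqrt} applies to a small multiple of $w(x_0+5b\,\cdot)$. So $\rho=\sqrt w$ is Lipschitz in $B_{5b}(x_0)$, and for some $C_0>0$ the distribution $\Delta\rho+C_0$ is a measure that dominates Lebesgue measure there. Let $\nu$ be its restriction to $B_{4b}(x_0)$. The upper bound in \eqref{eq:nu} follows from
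$$
\langle\Delta\rho+C_0,\chi\rangle=\int(C_0\chi-\nabla\rho\cdot\nabla\chi),
$$
where $0\le\chi\le1$ equals $1$ on $B_t(x)$, is supported in $B_{2t}(x)$ and has $|\nabla\chi|\le2/t$.

Let $x$ and $r$ be as in the statement, and put $M=\sup_{B_r(x)}w$. By \eqref{eq:bilap}, in $\Omega\cap B_r(x)$ we have
$$
\Delta^2w\le-a,\qquad a:=c(2r)^{\beta-4}\mu(B_r(x))-C .
$$
The ball $B_{r/2}(x)$ meets $\Omega$. So either $a\le0$ or, by Lemma~\ref{lem:dead}, $M>\eps_dar^4$. In both cases
\begin{equation}\label{eq:nondeg}
r^\beta\mu(B_r(x))\le C(M+r^4).
\end{equation}
The function $h(z)=\rho(z)+C_0|z-x|^2/(2d)$ is non-negative, vanishes at $x$ and satisfies $\Delta h=\nu$ in $B_{4b}(x_0)$. Being subharmonic, it is bounded on $B_r(x)$ by a constant times its mean over $\partial B_{2r}(x)$. Jensen's formula for this mean gives
$$
\sqrt M+r^2\le C\sup_{B_r(x)}h\le C\int_0^{2r}\frac{\nu(B_t(x))}{t^{d-1}}\,dt .
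$$
Together with \eqref{eq:nondeg} and $-\beta=d-3-\kappa$, this proves \eqref{eq:key}.
\end{proof}

\subsection{Structure of the measure}

\begin{theorem}\label{thm:main}
Let $2-d<\beta<\min(2,4-d)$ and $\kappa=\beta+d-3$, and assume {\rm(K)} and {\rm(O)}.

1. In $\Lambda^\circ$ the measure $\mu$ has a continuous density $g$. For every compact $E\subset D$,
$$
\big|\set{x\in E\cap\Lambda^\circ:g(x)>\lambda}\big|\le C\lambda^{-1/(1+\kappa)},\qquad\lambda>0 .
$$

2. If $\beta\le3-d$, then $\mu(\Gamma)=0$. Consequently, $\mu$ is absolutely continuous in $D$, and $D\cap\supp\mu$ is the closure in $D$ of the open set $\set{x\in\Lambda^\circ:g(x)>0}$.

3. If $\beta>3-d$, then $\mu|_\Gamma$ is the singular part of $\mu|_D$. It is carried by a set of $\sigma$-finite $\mathcal H^{d-1+\kappa}$-measure and vanishes on sets of $\sigma$-finite $\mathcal H^{d-1-\kappa}$-measure.
\end{theorem}

\begin{proof}
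The statements are local, so we work in the ball $B$.

1. The existence and continuity of $g$ are part of Lemma~\ref{lem:int}. Let $x\in B\cap\Lambda^\circ$ and put
$$
m=m(x)=\sup_{t>0}\frac{\nu(B_t(x))}{|B_t|}\ge1,\qquad\delta=\tfrac12\min\big(\dist(x,\Omega),b\big).
$$
We estimate $t^{-d}\mu(B_t(x))$ for $t\ge\delta$. If $t\ge b/5$, it is at most $C$. Otherwise $\dist(x,\Omega)=2\delta$, and \eqref{eq:key} applies with $r=5t$. By \eqref{eq:nu}, the integral in \eqref{eq:key} is at most $C\min(r,mr^2)$. Hence
$$
t^{-d}\mu(B_t(x))\le C\min\big(r^{-1-\kappa},m^2r^{1-\kappa}\big)\le Cm^{1+\kappa}.
$$
Lemma~\ref{lem:int} now gives $g(x)\le Cm(x)^{1+\kappa}$. The claim follows from the Hardy--Littlewood inequality $|\set{m>\lambda}|\le C\nu(\R^d)/\lambda$.

For the other two parts we show that
\begin{equation}\label{eq:density}
\limsup_{r\to0}\frac{\mu(B_r(x))}{r^{d-1+\kappa}}>0\qquad\text{for $\mu$-a.e. }x\in B\cap\Gamma .
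\end{equation}
By the Besicovitch differentiation theorem \cite[Theorem 2.12]{Mat}, for $\mu$-a.e.\ $x$ there is $L<\infty$ such that
\begin{equation}\label{eq:besic}
\nu(B_t(x))\le L\mu(B_t(x))\qquad\text{for all small }t .
\end{equation}
Fix such a point $x\in B\cap\Gamma$, and suppose that
$$
e(r):=\sup_{0<t\le r}\frac{\mu(B_t(x))}{t^{d-1+\kappa}}\to0,\qquad r\to0 .
$$
Since $\dist(x,\Omega)=0$, inequality \eqref{eq:key} holds for all $r\le b$. Inserting \eqref{eq:besic} and using $\kappa>-1$, we get for small $r$
$$
\mu(B_r(x))\le Cr^{d-3-\kappa}\big(Le(2r)r^{1+\kappa}\big)^2=C_1e(2r)^2r^{d-1+\kappa},
$$
with $C_1$ independent of $r$. As $e$ is non-decreasing, it follows that $C_1e(r)\le(C_1e(2r))^2$. Starting from a small $r_1$ with $C_1e(r_1)\le1/2$, we obtain $C_1e(2^{-j}r_1)\le2^{-2^j}$ for all $j$. Thus $\mu(B_r(x))$ decays faster than any power of $r$. But \eqref{eq:nu} and \eqref{eq:besic} give $\mu(B_r(x))\ge|B_r|/L$. This contradiction proves \eqref{eq:density}.

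2. If $\kappa\le0$, then by \eqref{eq:frostman} the upper limit in \eqref{eq:density} vanishes at every point. Hence $\mu(\Gamma)=0$. The rest follows from part 1 and $\mu(\Omega)=0$.

3. Let $0<\kappa<1$. We use the density theorem \cite[Theorem 6.9]{Mat}. The set where the upper limit in \eqref{eq:density} is positive has $\sigma$-finite $\mathcal H^{d-1+\kappa}$-measure, and in particular Lebesgue measure zero. By the same theorem and \eqref{eq:frostman}, $\mu|_D$ vanishes on sets of finite $\mathcal H^{d-1-\kappa}$-measure.
\end{proof}

\subsection{Sharpness}

The first example below is elementary. Equilibrium measures on spheres are well known, see \cite{CMSVW,FM}.

\begin{theorem}\label{thm:sharp}
Let $K=K_\beta$ and $D=B_1$. In each of the following cases there are $f\in C^\infty(D)$ and $\mu$ which satisfy {\rm(O)} and have the stated property.

1. If $3-d<\beta<2$: $\mu$ is the surface measure of a sphere in $D$.

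2. If $2-d<\beta\le3-d$ and $\beta<2$: the density of $\mu$ is not in $L^p_{\rm loc}(D)$ for any $p>1/(1+\kappa)$.

3. If $d\ge2$, $2-d<\beta<4-d$ and $\beta\le1$: $w\notin C^2(D)$.
\end{theorem}

\begin{proof}
1. Let $\mu$ be the surface measure of $S=\partial B_{1/2}$. Since $\beta-2>1-d$, the function $|\cdot|^{\beta-2}*\mu$ is bounded. So $K*\mu=U(|x|)$ is $C^{1,1}$, and it is smooth outside $S$. For large $C$,
$$
q(t):=U(\tfrac12)+U'(\tfrac12)(t-\tfrac12)-C(t-\tfrac12)^2\le U(t),\qquad0\le t\le1 .
$$
Take $\chi\in C_c^\infty(B_1\setminus\set0)$ with $0\le\chi\le1$ and $\chi=1$ near $S$, and set $f=\chi q(|x|)+(1-\chi)K*\mu$. Then $w=\chi\cdot(U-q)(|x|)$ is non-negative and vanishes on $S$.

The other two examples are glued from small pieces. Adding a constant to $K$, which only shifts $f$ by a constant, we may assume $K\ge1$ on $\overline B_2$. Let $x_k=(0,\dots,0,2^{-k})$ and $r_k=2^{-k}/10$, $k\ge1$, so that the balls $B^k=B_{3r_k}(x_k)$ have disjoint closures. We take $w_0=0$ in case 2, and let $w_0$ be the squared distance to the last coordinate axis in case 3. For small $\eps_k,\ell_k>0$ put
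$$
q_k(x)=\begin{cases}\ell_k-\eps_k\big(|x-x_k|^2-r_k^2\big)^2&\text{in case 2},\\ \ell_k-w_0(x)-\eps_k|x-x_k|^2&\text{in case 3}.\end{cases}
$$
Let $\mu_k$ minimize $\frac12\int K*\sigma\,d\sigma-\int q_k\,d\sigma$ over non-negative measures $\sigma$ on $\overline{B^k}$. In case 2 we minimize only over measures that are radial about $x_k$. A minimizer exists by lower semicontinuity and $K\ge1$. Adding bounded densities to $\mu_k$, and multiplying it by bounded functions close to $1$ (radial ones in case 2), we find that $K*\mu_k\ge q_k$ a.e.\ in $B^k$ and $K*\mu_k=q_k$ $\mu_k$-a.e. Therefore
$$
0<\mu_k(\R^d)\le\ell_k,\qquad\supp\mu_k\subset\set{q_k\ge0}.
$$
If $\ell_k$ is small enough, depending on $\eps_k$, this support lies in $B_{2r_k}(x_k)$.

Choose $\chi_k\in C_c^\infty(B^k)$ with $0\le\chi_k\le1$ and $\chi_k=1$ on $B_{5r_k/2}(x_k)$. Define $\mu=\sum_k\mu_k$ and
$$
f=-w_0+\sum_k\big[\chi_k(q_k+w_0)+(1-\chi_k)K*\mu_k\big].
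$$
We fix $\eps_k$ so small that, for all sufficiently small $\ell_k$, the $k$th term has $C^k(\overline B_1)$-norm at most $2^{-k}$. We also require $\ell_k\le2^{-k}$. Then $f$ is smooth, and
$$
w=\Big(1-\sum_k\chi_k\Big)w_0+\sum_k\chi_k(K*\mu_k-q_k)
$$
satisfies (O).

2. Fix $k$ and $p>1/(1+\kappa)$, and let $\ell_k\to0$. Apply Theorem~\ref{thm:main} to $\mu_k$ and $q_k$ in $B^k$. The measure $\mu_k$ has a density $g_k(|x-x_k|)$, where $g_k$ is supported in an interval $I$ that shrinks to the point $r_k$. Moreover, $\mu_k$ is carried by an open set on which $K*\mu_k=q_k$. Taking the Laplacian there, we get for $\mu_k$-a.e.\ $x$
$$
(1+\kappa)\int|x-z|^{\beta-2}\mu_k(dz)=-\Delta q_k(x)=8\eps_kr_k^2+o(1).
$$
Integration over spheres bounds the left-hand side by $C_k\int_Ig_k(t)\phi(t-|x-x_k|)\,dt$. Here $\phi(t)=|t|^\kappa$ if $\kappa<0$, and $\phi(t)=1+\big|\log|t|\big|$ if $\kappa=0$. By the choice of $p$, $\phi\in L^{p/(p-1)}_{\rm loc}(\R)$. Since $|I|\to0$, H\"older's inequality forces $\norm{g_k}_{L^p}\to\infty$. We may therefore choose $\ell_k$ so that the density of $\mu_k$ has norm at least $k$ in $L^{1/(1+\kappa)+1/k}$. This proves the claim.

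3. Suppose that $w\in C^2(D)$. Since $w=w_0$ outside the balls $B^k$, we have $D^2w(0)=D^2w_0$. By the implicit function theorem, the points near $0$ where $\partial_1w=\dots=\partial_{d-1}w=0$ form a $C^1$ curve. For large $k$ this curve contains $\supp\mu_k$, where $w$ attains its minimum. But $\beta\le1$, so \eqref{eq:frostman} gives $\mu(B_r(x))=o(r)$ for every $x\in D$. Hence $\mu$ vanishes on curves of finite length, which contradicts $\mu_k\ne0$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Boundary non-crossing probabilities}

Let $X$ and $\T$ be as in the Introduction. Suppose that the covariance operator is injective on finite signed measures on $\T$, or equivalently that $\HK$ is dense in $C(\T)$. In this case \cite[Subsection 2.2]{HMS} gives \eqref{eq:HMS} for every $f\in\HK$ and every bounded lower semicontinuous $u$, provided that there is a finite non-negative measure $\tilde\gamma$ satisfying \eqref{eq:KKT}.

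Such a measure does exist. Minimality of $\tilde f$ implies that $(\tilde f-f,\tilde f)_{\HK}=0$, and that $(h,\tilde f)_{\HK}\ge0$ for every non-negative $h\in\HK$. By density there is $h_0\in\HK$ with $h_0\ge1$, whence $|(h,\tilde f)_{\HK}|\le\norm h_\infty(h_0,\tilde f)_{\HK}$ for all $h\in\HK$. So $(\cdot,\tilde f)_{\HK}$ extends to a positive functional on $C(\T)$, and the measure representing it satisfies \eqref{eq:KKT}.

\begin{theorem}\label{thm:gauss}
Let either $d=1$ and $1/2<H<1$, or $d=2$ and $0<H\le1/2$. Suppose that the covariance operator of $X$ is injective and that
$$
R(t,t')=K(t-t')+R_0(t,t'),
$$
where $K$ satisfies {\rm(K)} with $\beta=2H$, and the $t$-derivatives of $R_0$ up to order four are continuous on $\T^\circ\times\T$. Let $f\in\HK$ be $C^4$ in the interior $\T^\circ$.

Then $\tilde\gamma$ has a density $g$ in $\T^\circ$. It is continuous in the interior of $\{\tilde f=f\}$, vanishes elsewhere, and is locally in weak $L^{1/(2H+d-2)}$. For every bounded lower semicontinuous $u$, as $y\to+\infty$,
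$$
\log P_{yf,u}=-\frac{y^2}2\norm{\tilde f}^2_{\HK}+y\bigg(\int_{\T^\circ}u(t)g(t)\,dt+\int_{\partial\T}u\,d\tilde\gamma\bigg)+o(y).
$$
\end{theorem}

\begin{proof}
By \eqref{eq:KKT}, the measure $\tilde\gamma$ satisfies (O) in $D=\T^\circ$ with the obstacle $f-\int R_0(\cdot,t')\tilde\gamma(dt')$. Since $2-d<2H\le3-d$, parts 1 and 2 of Theorem~\ref{thm:main} apply.
\end{proof}

By Remark~\ref{rem:K}, for these $d$ and $H$ the theorem covers the stationary fields with covariance $\exp(-|t-t'|^{2H})$, whose spectral densities are positive. The exponential covariance in the plane is the borderline case.

\subsection{Fractional Brownian motion}

Let $H\in(0,1)$ and
$$
R(t,t')=\tfrac12\big(|t|^{2H}+|t'|^{2H}-|t-t'|^{2H}\big),
$$
and let $\T\subset\R^d\setminus\set0$ be compact with non-empty interior. Every $h\in C_c^\infty(\R^d\setminus\set0)$ can be written as $h(t)=\int(e^{it\cdot\xi}-1)\hat h(\xi)\,d\xi$ with $|\xi|^{H+d/2}\hat h\in L^2$. By the spectral representation of $X$, the restriction of $h$ to $\T$ belongs to $\HK$. So $\HK$ contains all smooth functions, and the covariance operator is injective.

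The threshold now decides whether the second term in \eqref{eq:HMS} can detect a change of the boundary on a null set.

\begin{corollary}
Let $X$ be as above, with $2H+d>2$. The following are equivalent.

1. $2H+d\le3$.

2. For every $f\in C^\infty(\R^d)$, and all bounded lower semicontinuous $u_1,u_2$ that agree on $\partial\T$ and Lebesgue-a.e.\ in $\T$,
$$
\log P_{yf,u_1}-\log P_{yf,u_2}=o(y),\qquad y\to+\infty .
$$
\end{corollary}

\begin{proof}
The first statement implies the second by Theorem~\ref{thm:gauss}. Let $2H+d>3$. Translate and scale the example in part 1 of Theorem~\ref{thm:sharp}, so that the sphere $S$ and the support of $w$ lie in $\T^\circ$. The function $f=\int R(\cdot,t)\mu(dt)-Hw$ is smooth near $\T$, and \eqref{eq:KKT} holds with $\tilde\gamma=\mu$. For $u_1=0$ and $u_2=-\mathbf 1_S$, the difference of the logarithms is $y\mu(S)+o(y)$ by \eqref{eq:HMS}.
\end{proof}

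\subsection{Minimizers of interaction energies}

For $Q\in C^4(\R^d)$ and a compactly supported probability measure $\mu$, let
$$
\mathcal E(\mu)=\frac12\iint K(x-z)\,\mu(dx)\mu(dz)+\int Q\,d\mu .
$$
As in \cite{BCLR,CDM}, we call $\mu$ a \emph{local minimizer} if $\mathcal E(\mu)<\infty$ and $\mu$ minimizes $\mathcal E$ among probability measures within some distance $\eps>0$ of $\mu$ in the $\infty$-Wasserstein metric.

\begin{theorem}
Let $K$ satisfy {\rm(K)} with $2-d<\beta\le3-d$ and $\beta<2$. Then every compactly supported local minimizer of $\mathcal E$ is absolutely continuous, with density in weak $L^{1/(\beta+d-2)}$. Its support is the closure of an open set.
\end{theorem}

\begin{proof}
Let $D$ be a ball of diameter less than $\eps$ with $\mu(D)>0$, and put $\Psi=K*\mu+Q$. Let $\mu_1$ be the normalized restriction of $\mu$ to a Borel subset of $D$ of positive mass, and let $\mu_2$ be a probability measure on $D$ with bounded density. For small $t>0$ the measure $\mu+t(\mu_2-\mu_1)$ is a competitor of finite energy. Differentiation at $t=0$ gives $\int\Psi\,d\mu_2\ge\int\Psi\,d\mu_1$. Hence there is a constant $a$ such that $\Psi\ge a$ a.e.\ in $D$ and $\Psi\le a$ $\mu$-a.e.\ in $D$. This is (O) with $f=a-Q$. It remains to cover $\supp\mu$ by finitely many such balls and apply Theorem~\ref{thm:main}.
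\end{proof}

By Remark~\ref{rem:K}, for these $\beta$ the theorem applies to all the power-law kernels
$$
K(x)=\frac{|x|^a}a-\frac{|x|^\beta}\beta,\qquad a>\beta,
$$
where $|x|^0/0$ stands for $\log|x|$. In this range it raises the dimension bound $2-\beta$ of \cite{BCLR} to $d$ and excludes minimizers of fractional dimension. It also covers compactly supported equilibrium measures in a $C^4$ external field for the kernels $-|x|$ in $\R^2$ and $-\log|x|$ in $\R^3$.

\appendix

\section{Auxiliary statements}\label{sec:aux}

The first lemma is proved by the energy method for compactness of supports, cf.\ Bernis \cite{Ber}.

\begin{lemma}\label{lem:dead}
There is $\eps_d>0$, depending only on $d$, with the following property. Let $w\in C^{1,1}(\overline B_r)$ be non-negative, and let it be $C^4$ with $\Delta^2w\le-a<0$ in $\set{w>0}$. If $w\le\eps_dar^4$ in $B_r$, then $w=0$ in $B_{r/2}$.
\end{lemma}

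\begin{proof}
By scaling, we may take $r=a=1$. Let $\eta\in C_c^\infty(B_1)$ satisfy $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$. Let $\chi\ge0$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. We test the inequality with $\eta^4w\chi(jw)$, which has compact support in $\set{w>0}$. As in \eqref{eq:glaeser}, $|\nabla w|^2/w$ is bounded on $\set{w>0}\cap\supp\eta$, so the second derivatives of these test functions are bounded uniformly in $j$. Also $D^2w=0$ a.e.\ on $\set{w=0}$. Letting $j\to\infty$, we obtain
$$
\int D^2w:D^2(\eta^4w)+\int\eta^4w\le0 .
$$
In the rest of the proof $C$ depends only on $d$. Expanding and using Young's inequality, we get
$$
\frac12\int\eta^4|D^2w|^2+\int\eta^4w\le C\int\eta^2|\nabla w|^2+C\int_{B_1}w^2 .
$$
The identity $\int\eta^2|\nabla w|^2=-\int\eta^2w\Delta w+\frac12\int w^2\Delta(\eta^2)$ allows us to absorb the gradient term. Hence
$$
\norm w^2_{H^2(B_{1/2})}+\norm w_{L^1(B_{1/2})}\le C\int_{B_1}w^2 .
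$$
The Gagliardo--Nirenberg inequality $\norm w_{L^2}\le C\norm w_{H^2}^\theta\norm w_{L^1}^{1-\theta}$ on $B_{1/2}$, with $\theta=d/(d+4)$, now gives
\begin{equation}\label{eq:superlinear}
\int_{B_{1/2}}w^2\le C\bigg(\int_{B_1}w^2\bigg)^{2-\theta}.
\end{equation}

For $z\in B_{1/2}$ and $t\le1/2$, put $E(t)=t^{-d-8}\int_{B_t(z)}w^2$. Smallness of $w$ was not used for \eqref{eq:superlinear}, so we may apply it to $t^{-4}w(z+t\,\cdot)$. This yields $E(t/2)\le CE(t)^{2-\theta}$. Since $2-\theta>1$ and $E(1/2)\le C\eps_d^2$, the sequence $E(2^{-j})$ is non-increasing when $\eps_d$ is small. If $w(z)$ were positive, it would tend to infinity.
\end{proof}

In the interior of the contact set, $\mu$ solves an integro-differential equation of order $\alpha:=1-\kappa\in(0,2)$. The bound below follows the argument of \cite[Theorem 5.1]{CS11}. For continuity we use the following case of \cite[Theorem 12.1]{CS09}. Put
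$$
\delta^2v(x,z)=\tfrac12\big(v(x+z)+v(x-z)\big)-v(x),
$$
and let $J$ be even and comparable to $|z|^{-d-\alpha}$ on $\R^d$. Then a uniformly bounded family of smooth functions $v$, for which $\int\delta^2v(x,z)J(z)\,dz$ is uniformly bounded in a ball, is uniformly H\"older continuous in every smaller concentric ball.

\begin{lemma}\label{lem:int}
Assume {\rm(K)} and {\rm(O)}. Then $\mu$ has a continuous density $g$ in $\Lambda^\circ$. If $x\in B$, $0<\delta\le b$ and $B_{2\delta}(x)\subset\Lambda$, then
$$
g(x)\le CN,\qquad N:=1+\sup_{t\ge\delta}t^{-d}\mu(B_t(x)),
$$
with $C$ independent of $x$ and $\delta$.
\end{lemma}

\begin{proof}
Let $v=\mu*\varphi_\eps$, where $\varphi_\eps$ is a standard mollifier and $\eps<\delta$. For $|z|<r_0$ the kernel $J=-\Delta^2K$ is comparable to $|z|^{-d-\alpha}$. Put
$$
\mathcal Lv(\xi)=-\int_{|z|<r_0}\delta^2v(\xi,z)J(z)\,dz .
$$
We split $\Delta^2(K*v)(\xi)=\int\Delta K(z)\,\Delta v(\xi+z)\,dz$ with a radial cut-off that is supported in $B_{r_0}$ and equals $1$ near the origin. In the inner part, evenness allows us to replace $v(\xi+z)$ by $\delta^2v(\xi,z)$. Integrate by parts twice in $z$ in both parts. The boundary terms on $\set{|z|=t}$ are $O(t^{1+\kappa})$ and vanish as $t\to0$. It follows that $\Delta^2(K*v)-\mathcal Lv=O(v+\norm v_{L^1})$. Since $K*v=f*\varphi_\eps$ in $B_\delta(x)$, we obtain
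\begin{equation}\label{eq:Lv}
|\mathcal Lv|\le C(1+v)\qquad\text{in }B_\delta(x).
\end{equation}

Let $h(\xi)=(\delta^2-|\xi-x|^2)/\delta$, and let $\xi_0$ maximize $vh^d$ over $\overline B_\delta(x)$. We may assume that the maximum is positive. Write $v_0=v(\xi_0)$ and $h_0=h(\xi_0)\le\delta$. In $B_{h_0/4}(\xi_0)$ the function $v_0(h_0/h)^d$ touches $v$ from above at $\xi_0$, and its second derivatives are at most $Cv_0h_0^{-2}$. So
$$
\delta^2v(\xi_0,z)\le Cv_0h_0^{-2}|z|^2,\qquad|z|\le h_0/4 .
$$
Moreover, $\int_{B_t(\xi_0)}v\le N(t+2\delta)^d$ for all $t>0$. We split the integral defining $\mathcal Lv(\xi_0)$ at the radius $r=\tau h_0$, where $\tau\le1/4$, and sum over dyadic annuli outside. This gives
$$
\mathcal Lv(\xi_0)\ge(c-C\tau^2)v_0r^{-\alpha}-CN\delta^dr^{-d-\alpha}.
$$
For a sufficiently small constant $\tau$, comparison with \eqref{eq:Lv} yields $v_0h_0^d\le CN\delta^d$. As $h(x)=\delta$, we conclude that $v(x)\le CN$, uniformly in $\eps$.

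Thus $\mu$ has a locally bounded density $g$ in $\Lambda^\circ$. Take $\chi\in C_c^\infty(\Lambda^\circ)$ equal to $1$ near $x$. The functions $(\chi g)*\varphi_\eps$ are uniformly bounded. By \eqref{eq:Lv}, their images under $\mathcal L$ are uniformly bounded near $x$, because $(1-\chi)\mu$ contributes only a bounded term there. This remains true if $J$ is continued by $|z|^{-d-\alpha}$ for $|z|\ge r_0$ and the integral is taken over $\R^d$. The H\"older estimate quoted above shows that $g$ has a continuous version near $x$, and then $g(x)=\lim_{\eps\to0}v(x)\le CN$.
\end{proof}

\end{document}
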